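# Smoothly Clipped Absolute Deviation From Arbitrary Initial Solutions

Claude

*Autonomous unpublished manuscript*

Simulations by Kim, Choi, and Oh suggest that their concave–convex algorithm for the smoothly clipped absolute deviation (SCAD) penalty is insensitive to its initial solution. Existing guarantees, however, require an initial solution that is already sparse or accurate. We ask whether any such requirement is needed. We consider independent Gaussian covariates in high dimensions, where the criterion has exponentially many spurious local minima, and a regularization parameter $\lambda=n^{-\gamma}$. The answer changes at $\gamma=1/3$. For $\gamma<1/3$ and a true model of bounded size, every initial solution chosen independently of the data leads to the oracle estimator in a bounded number of iterations, with probability tending to 1. The true model may grow if the initial solution has random signs. For $\gamma>1/3$, some fixed initial solutions leave the algorithm with nearly $n$ irrelevant variables for polynomially many iterations, and the number of large initial coefficients needed for this is $(2+o(1))n$. We also find the threshold for least squares initial solutions, at $n^{6\gamma-2}$ residual degrees of freedom.

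KEY WORDS: Concave–convex procedure; Global convergence; High dimension; Initial solution; Oracle property; Phase transition.

## 1. INTRODUCTION

Nonconvex penalties select variables without shrinking large coefficients. The best known is the smoothly clipped absolute deviation (SCAD) penalty of Fan and Li (2001). Kim, Choi, and Oh (2008) proved that the oracle estimator, the least squares fit of the true model, is a local minimum of the SCAD criterion even when the dimension $p$ far exceeds the sample size $n$. They also proposed the CCCP–SCAD algorithm, based on the concave–convex procedure (CCCP). Their experiments compared LASSO, forward selection, and random initial solutions, and they listed low sensitivity to this choice among the advantages of the algorithm.

Later theory explains what happens from a good initial solution. Fan, Xue, and Zou (2014) showed that the local linear approximation (LLA) of Zou and Li (2008) finds the oracle estimator when started within $O(\lambda)$ of the truth in the maximum norm. Zhang (2013), Wang, Kim, and Li (2013), Wang, Liu, and Zhang (2014), and Fan, Liu, Sun, and Zhang (2018) studied procedures that begin at 0 or at a LASSO estimate and remain sparse. The strongest results that we know of on freedom of initialization are those of Loh and Wainwright (2015, 2017). They cover all stationary points, but only after the criterion is restricted to an $\ell_1$ ball of radius $O(1/\lambda)$. A vector in that ball has $O(\lambda^{-2})=o(n)$ coordinates larger than $\lambda$. None of these results reaches the dense vectors, among which spurious local minima abound. Liu, Yao, and Li (2016) gave two-dimensional examples in which LLA fails from random and from least squares initial solutions.

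In this article we determine when the unconstrained CCCP–SCAD algorithm forgets its initial solution. First, we start it from the least squares fit of a prespecified model, which may be entirely wrong, and find how close to saturation that model can be. Second, we allow any vector independent of the data, however dense or large. No condition on this vector is needed when $\lambda$ is polynomially larger than $n^{-1/3}$, and the exponent $1/3$ is sharp. The oracle property itself has no transition at this rate. Our design assumption is narrower than those of the works cited above, and it allows matching positive and negative results.

Section 2 recalls the algorithm. Sections 3 and 4 treat least squares and arbitrary initial solutions, and Section 5 discusses limitations. Proofs are in the Appendixes.

## 2. REVIEW OF THE CCCP–SCAD ALGORITHM

For a response $Y\in R^n$ and an $n\times p$ design $X$, the SCAD criterion is

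$$\frac1{2n}\|Y-X\beta\|^2+\sum_{j=1}^pJ_\lambda(|\beta_j|),\tag{1}$$

where $J_\lambda(0)=0$, $J'_\lambda(t)=\min\{\lambda,(a\lambda-t)_+/(a-1)\}$, and $a>2$ is fixed. Given a current solution $\beta$, let $u_j=\mathrm{sign}(\beta_j)\{\lambda-J'_\lambda(|\beta_j|)\}$ and

$$Q(x\mid\beta)=\frac1{2n}\|Y-Xx\|^2+\sum_{j=1}^p(\lambda|x_j|-u_jx_j).\tag{2}$$

From an initial solution $\beta^{(0)}$, the algorithm takes $\beta^{(t+1)}$ to be a minimizer of $Q(\cdot\mid\beta^{(t)})$. A minimizer exists because this is a convex quadratic program that is bounded below. A dense initial solution can produce many minimizers, in which case we take one of least $\ell_1$ norm. We use this convention only in the first iteration.

A coordinate with $|\beta_j|\le\lambda$ receives the LASSO penalty in (2). A coordinate with $|\beta_j|\ge a\lambda$ is free if it keeps its sign, and is penalized at rate $2\lambda$ otherwise. LLA, in contrast, leaves it free in both directions.

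## 3. LEAST SQUARES INITIAL SOLUTIONS

Let $Y=X\beta^*+\epsilon$, let $S$ be the support of $\beta^*$, and let $q=|S|$. The oracle estimator $\hat\beta^o$ is the least squares fit on $S$. The quantities $p$, $q$, and $\beta^*$ may vary with $n$. The following conditions are in force throughout.

A1. The entries of $X$ are iid $N(0,1)$, and $\epsilon\sim N(0,\sigma^2I)$ is independent of $X$, with $\sigma>0$ fixed.

A2. $3n\le p\le n^\alpha$ for a constant $\alpha$, and $\|\beta^*\|$ is bounded.

A3. $\lambda=n^{-\gamma}$ for a constant $\gamma\in(0,1/2)$, and $\min_{j\in S}|\beta_j^*|\ge(a+3)\lambda$.

We say that the algorithm *succeeds* if there is a constant $T$ such that

$$\Pr(\beta^{(t)}=\hat\beta^o\text{ for all }t\ge T)\to1.$$

We say that it *stalls* if there is a constant $\kappa>0$ such that

$$\Pr\bigl(\#\{j\notin S:|\beta_j^{(t)}|\ge a\lambda\}\ge n-n^{1-\kappa}\text{ for all }1\le t\le n^\kappa\bigr)\to1.$$

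During a stall the estimation error is at least of order $\sqrt n\lambda$, which diverges.

### 3.1 Spurious Local Minima

The first result shows that there are many places where the algorithm could stop.

*Theorem 1.* With probability tending to 1, criterion (1) has at least $\binom{p-q}{n-1}/(2n)$ strict local minima whose supports are disjoint from $S$. Each is a fixed point of the algorithm.

Thus no guarantee can cover all data-dependent initial solutions, and any guarantee for dense initial solutions must come from the dynamics.

### 3.2 The Threshold for Residual Degrees of Freedom

*Theorem 2.* Let $M\subset\{1,\dots,p\}$ be nonrandom with $|M|\le n$, and let $\nu=n+1-|M|$. Let $\beta^{(0)}$ be the least squares fit on $M$, and fix $\delta>0$.

(a) If $\nu\ge n^{6\gamma-2+\delta}$, then the algorithm succeeds, with $T$ depending only on $\gamma$ and $\delta$.

(b) If $\nu\le n^{6\gamma-2-\delta}$, then the algorithm stalls.

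The model $M$ need not contain any relevant variable. When $|M|$ is of order $n$, the maximum norm condition of Fan et al. (2014) requires both $M\supset S$ and $\nu\gg n^{2\gamma}$, and $2\gamma$ always exceeds $6\gamma-2$.

The exponent has a heuristic explanation. The initial coefficients are of size $\nu^{-1/2}$, so about $N=n\lambda\sqrt\nu$ of them fall below $\lambda$ and are removed. Their total squared length is of order $N\lambda^2=n\lambda^3\sqrt\nu$. If this is large, the removal destroys the near collinearity that sustains the overfit. The other coefficients then shrink, and more of them are removed. If it is small, the remaining variables absorb the change.

## 4. ARBITRARY INITIAL SOLUTIONS

### 4.1 The Cube Root Threshold

We now assume the following about the initial solution.

A4. $\beta^{(0)}$ is independent of $(X,Y)$. Either $q$ is bounded or, given their absolute values, the coordinates of $\beta^{(0)}$ have independent symmetric signs.

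Our main result is the following pair of theorems.

*Theorem 3.* Under A4, the algorithm succeeds in each of the following cases:

(a) $\gamma<1/3$;

(b) $\beta^{(0)}$ has at most $2n-n^\theta$ coordinates exceeding $\lambda$ in absolute value, for a constant $\theta>\max\{1/2,6\gamma-2\}$.

The number $T$ depends only on $\gamma$ and, in case (b), on $\theta$.

*Theorem 4.* If $\gamma>1/3$, then there is a nonrandom initial solution with $\lceil2n+n^{2/3}\rceil$ nonzero coordinates from which the algorithm stalls.

Consequently, for bounded $q$ and every sufficiently large fixed $T$,

$$\lim_{n\to\infty}\ \inf_{\beta^{(0)}\in R^p}\Pr(\beta^{(T)}=\hat\beta^o)=\begin{cases}1,&\gamma<1/3,\\0,&\gamma>1/3.\end{cases}$$

For $\gamma>1/3$, the number of large initial coordinates that can always be tolerated is $(2+o(1))n$.

### 4.2 The First Iteration

The factor 2 comes from the one-sided penalty in (2). The next identity holds for every data set.

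*Proposition 1.* Let $0<w_j\le w_j'$. There is a bijection $s\mapsto B(s)$ from $\{-1,1\}^p$ to the subsets of $\{1,\dots,p\}$ such that every minimizer of

$$\frac1{2n}\|Y-Xx\|^2+\sum_j\{w_j(s_jx_j)_++w_j'(s_jx_j)_-\}$$

is a weighted LASSO estimate with weights $w_j$ on $B(s)$ and $w_j'$ elsewhere.

If $s$ is uniform and independent of the data, then so is $B(s)$. In effect, the first iteration discards a random half of the initial solution. For LLA, by comparison, $n$ large initial coordinates already make the first iterate a saturated fit. Proposition 1 is in the spirit of the sign-counting arguments of Wendel (1962) and Adler, Karp, and Shamir (1987).

To prove Theorem 3, we further show that a weighted LASSO estimate with any nonrandom positive weights behaves like a least squares fit on a model independent of the data (Lemma D.1). The proof of Theorem 2(a) is written to cover such approximate fits.

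## 5. CONCLUDING REMARKS

We have shown that the regularization parameter governs whether the initial solution matters. With fixed nonzero coefficients, every $\gamma\in(0,1/2)$ makes the same oracle estimator a local minimum. Fast convergence to it from every fixed initial solution holds for $\gamma<1/3$ and fails for $\gamma>1/3$.

Our negative results cover $n^\kappa$ iterations. We expect that the algorithm in fact converges to a spurious local minimum there, but we have not proved this. The boundary case $\gamma=1/3$ is also open. The results are asymptotic, and the proofs use rotation invariance, so correlated or non-Gaussian covariates would require further arguments.

## APPENDIX A: PRELIMINARIES AND PROOF OF THEOREM 1

Let $G=X/\sqrt n$, $z=Y/\sqrt n$, $r(x)=z-Gx$, and $g(x)=G'r(x)$. For an index set $B$, let $G_B^\dagger$ be the pseudoinverse of $G_B$, and let $P_B^\perp$ project onto the orthogonal complement of its columns. Put

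$$\ell=\log n,\quad m=\lambda^{-2},\quad L(x)=\{j:|x_j|>\lambda\},\quad I(x)=\{j:\lambda<|x_j|<a\lambda\}.$$

By A2 and A3, $q=O(m)$. The letters $c$ and $C$ denote positive constants, and $A\lesssim B$ means $A\le\ell^CB$. We write "whp" for "with probability tending to 1" and take $n$ large. A statement that holds whp for every nonrandom sequence of models holds uniformly, and hence also for random models independent of the data.

For nonrandom $B$, the vector $z^B=z-G_B\beta_B^*$ is $N(0,\tau_B^2I/n)$ and independent of $G_B$, where $\tau_B^2=\sigma^2+\|\beta^*_{B^c}\|^2$.

Let $W$ be $n\times k$ with iid $N(0,1/n)$ entries, where $k\le n$. Let $w\sim N(0,I/n)$ be independent of $W$, and let $f=n+1-k$. Then

$$W^\dagger w\overset d=\xi/\chi_f,\qquad \Pr(\|W^\dagger\|\ge3tn/f)\le t^{-f}\quad(t\ge1),\tag{A.1}$$

where $\xi\sim N(0,I_k)$ is independent of $\chi_f$. The first fact is the classical multivariate $t$ law. The second is from Chen and Dongarra (2005, proof of lemma 4.1). We also use the standard bounds $\sqrt f\pm(\sqrt k+t)$ on the singular values of an $f\times k$ standard Gaussian matrix, which fail with probability at most $2e^{-t^2/2}$.

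*Lemma A.1.* Fix $M$ with $|M|\le n$. Whp the following hold simultaneously for all integers $d\ge1$.

(i) $\|z\|\le C$, $\|\hat\beta^o-\beta^*\|_\infty\le\lambda/4$, and $\|g(\hat\beta^o)\|_\infty\le\lambda/4$. Also $\|G_B'G_B-I\|\le C\sqrt{|B|\ell/n}$ whenever $|B|\le n/\ell^2$.

(ii) If $d\ge\ell$ and $x$ has at most $n-d$ nonzero entries, at most $d/\ell^2$ of them outside $M$, then $\|x\|\le C+C(n/d)^2\|r(x)\|$.

(iii) If $F\subset M$, $|F|\ge n-d$, and $|E|\le2d$, then $\|P_F^\perp z\|+\|P_F^\perp G_E\|\le C\sqrt{d\ell/n}$.

(iv) Suppose in (iii) that $d\le n/\ell^2$ and $F\cap(S\cup E)=\emptyset$. For $v\in G_F^\dagger\,\mathrm{span}(z,G_E)$, let $h(v)=\min\{n,n^{3/2}\lambda/\|v\|\}$. Then, for constants $c_1,C_1>0$,

$$\#\{j\in F:|v_j|\le\lambda/2\}\ge c_1h(v)-Cd\ell,\qquad\#\{j\in F:|v_j|\le2a\lambda\}\le C_1h(v)+Cd\ell.$$

*Proof.* Part (i) follows from Gaussian tail bounds, the singular value bounds, and a union bound, because $n\lambda^2/\ell\to\infty$.

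For (ii) we use a union bound familiar from erasure-robust frames (Fickus and Mixon 2012; Wang 2018). Enlarge $M$ to size $n$. Pad the support of $x$ with elements of $M$ to a set $B$ of size $n-d$. There are at most $\binom nd(p+1)^{2d/\ell^2}\le(3n/d)^d$ such sets. Apply (A.1) to $W=(z^B/\tau_B,G_B)$ with $t=6n/d$. Except with probability $\sum_{d\ge\ell}2^{-d}$, all these matrices satisfy $\|W^\dagger\|\le18(n/d)^2$. Now use $r(x)=z^B-G_B(x_B-\beta_B^*)$.

In (iii) there are $e^{O(d\ell)}$ pairs $(F,E)$. The projection $P_F^\perp$ has rank at most $d$ and is independent of $z^F$ and $G_{E\setminus F}$. The singular value bound with $t=C\sqrt{d\ell}$ gives the claim.

In (iv), $G_F$ is independent of $(z,G_E)$, so the subspace is uniformly distributed in $R^F$. We may represent it as the range of an $|F|\times k$ standard Gaussian matrix $\Xi$, where $k=|E|+1$. With probability at least $1-e^{-cn}$, all singular values of $\Xi$ lie in $[\sqrt n/2,2\sqrt n]$.

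For $v=\Xi y$, each count is the number of rows of $\Xi$ in a slab whose Gaussian measure $\pi$ is of order $\min\{1,\lambda/\|y\|\}$. Slabs have Vapnik–Chervonenkis dimension $O(k)$. By the relative deviation inequalities (Boucheron, Bousquet, and Lugosi 2005, thm. 5.1), with probability at least $1-e^{-t}$ every such count lies between $|F|\pi/2-C(k\ell+t)$ and $2|F|\pi+C(k\ell+t)$. Take $t=Cd\ell$ and sum over $(d,F,E)$. ∎

Consider any update $\beta\to\beta^+$, and write $r^+=r(\beta^+)$ and $g^+=g(\beta^+)$. The optimality condition is

$$g_j^++u_j\in\lambda\,\partial|\beta_j^+|.\tag{A.2}$$

Hence $|g_j^+|\le2\lambda$ and $g_j^+\beta_j^+\ge0$, and so

$$\|r^+\|^2\le\langle r^+,z\rangle.\tag{A.3}$$

Let $R^+=\{j:|g_j^+|\ge\lambda\}$. On the event in Lemma A.1(i),

$$\mathrm{supp}\,\beta^+\subset L(\beta)\cup R^+,\qquad|R^+|\le2m\|r^+\|^2=O(m).\tag{A.4}$$

The inclusion follows from (A.2). For the bound, any $B\subset R^+$ with $|B|\le n/\ell^2$ satisfies $|B|\lambda^2\le\|G_B'r^+\|^2\le2\|r^+\|^2$, and $m=o(n/\ell^2)$. Condition (A.2) also gives

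$$g_j^+=0\quad\text{for }j\in\mathrm{supp}\,\beta^+\setminus(I(\beta)\cup R^+).\tag{A.5}$$

The next lemma is a version of the known contraction for sparse iterates (compare Zhang 2013).

*Lemma A.2.* Fix $0<\kappa\le1-2\gamma$. Whp, from every $\beta$ with $|L(\beta)|\le n^{1-\kappa}$, the algorithm reaches $\hat\beta^o$ within $\lceil2/\kappa\rceil+1$ iterations and stays there.

*Proof.* Let

$$B(\beta)=(L(\beta)\setminus S)\cup\{j\in S:\beta_j\,\mathrm{sign}(\beta_j^*)<a\lambda\}.$$

Initially $|B(\beta)|=O(n^{1-\kappa})$. Let $\Delta=\beta^+-\hat\beta^o$ and $g^o=g(\hat\beta^o)$. The vector $\Delta$ is supported on $U=S\cup B(\beta)\cup R^+$, and $|U|=O(n^{1-\kappa})$. For $j\notin B(\beta)$ we have $g_j^o+u_j\in\lambda\partial|\hat\beta_j^o|$, so $(g_j^o-g_j^+)\Delta_j\le0$ by monotonicity. Therefore

$$\|\Delta\|^2/2\le\|G\Delta\|^2=\langle g^o-g^+,\Delta\rangle\le3\lambda|B(\beta)|^{1/2}\|\Delta\|.$$

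On $U$ we have $\beta^++g^+=\hat\beta^o+g^o-\eta$, where $\eta=(G_U'G_U-I)\Delta_U$. If $|\eta_j|\le\lambda/2$, then $j\notin B(\beta^+)$. For $j\notin S$ this follows from $g_j^+\beta_j^+\ge0$, and for $j\in S$ it follows from $|g_j^+|\le2\lambda$ and A3. Thus

$$|B(\beta^+)|\le4m\|\eta\|^2\le C\ell n^{-\kappa}|B(\beta)|\le n^{-\kappa/2}|B(\beta)|.$$

Iterating empties $B(\beta)$, after which $\Delta=0$. ∎

*Proof of Theorem 1.* Fix $U\subset S^c$ with $|U|=n-1$, and let $v$ be a unit normal to the columns of $G_U$. At least $n$ indices lie outside $S\cup U$. Choose the one, $j$, that minimizes $|v'G_j|$.

The interpolant $b$ on $U\cup\{j\}$ has $b_j=v'z/v'G_j$, so $|b_j|\ge n/\ell$ whp. The choice of $j$ and the value $b_j$ involve only components along $v$. By (A.1), given these components, $b_U=G_U^\dagger(z-b_jG_j)$ is distributed as $(\tau_U^2+b_j^2)^{1/2}\xi/\chi_2$. Whp $\min_i|\xi_i|/\chi_2\ge1/(n\ell)$, so all $n$ coefficients exceed $a\lambda$ in absolute value.

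Near such a $b$, the penalty is constant on the support and positive off it, and the loss vanishes at $b$. Hence $b$ is a strict local minimum. It is also the only zero of $Q(\cdot\mid b)$. By Markov's inequality, whp at least half of all sets $U$ yield such a $b$. Each $b$ arises from at most $n$ sets $U$. ∎

## APPENDIX B: PROOF OF THEOREM 2(a)

Call $\beta$ a *near fit* on $M$ if

$$\|\beta_{M^c}\|_1\le\ell\sqrt\nu,\qquad\|r(\beta)\|\le\ell\sqrt{\nu/n},\qquad\|g_M(\beta)\|_1\le\ell\nu^{3/2}/n.\tag{B.1}$$

The least squares fit is a near fit whp, so it suffices to prove the following.

*Lemma B.1.* Let $\nu\ge n^{6\gamma-2+\delta}$. Whp, from every near fit on $M$ and for every choice of minimizers, the algorithm reaches $\hat\beta^o$ within $T(\gamma,\delta)$ iterations and stays there.

*Proof.* Let $\kappa=\min\{\delta,1-2\gamma\}/8$ and $\mu=\lceil mn^\kappa\rceil$.

*Step 1: Entrywise bounds.* Suppose that $\nu\le n/2$, and let $H=(G_M'G_M)^{-1}$. Whp, for all distinct $i,i'\in M$ and all $j\notin M$,

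$$H_{ii}\lesssim n/\nu,\qquad|H_{ii'}|\lesssim n/\nu^{3/2},\qquad|(G_M^\dagger G_j)_i|\lesssim\nu^{-1/2}.\tag{B.2}$$

Indeed, (A.1) gives $\|H\|\lesssim(n/\nu)^2$ and $\|G_M^\dagger z^M\|^2\lesssim n/\nu$ whp. Given $G_M$, the latter variable has mean $\tau_M^2\mathrm{tr}H/n$. By the Paley–Zygmund inequality it exceeds half this mean with probability at least $1/12$. So $\mathrm{tr}H\lesssim n^2/\nu$ whp.

The eigenvectors of $H$ form a Haar matrix, whose squared entries are $O(\ell/n)$ whp. This proves the first bound. The off-diagonal part of column $i$ is spherically distributed and has squared norm at most $\|H\|H_{ii}$, which proves the second. Given $G_M$, the third variable is $N(0,H_{ii}/n)$.

*Step 2: Whp every near fit satisfies $\|\beta\|\lesssim\sqrt{n/\nu}$.* For any $B$ with $|B|\le n$,

$$\beta_B=\beta_B^*+G_B^\dagger\{z^B-r(\beta)-G_{B^c}\beta_{B^c}\}.\tag{B.3}$$

If $\nu<\ell^3$, take $B=M$ and use (A.1), (B.1), and (B.2).

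Otherwise let $k=\lfloor\nu/\ell^2\rfloor$. Split $M^c$ into blocks $R_0,R_1,\dots$ of size $k$, in decreasing order of $|\beta_j|$, the last block possibly being smaller. Then

$$\sum_{i\ge1}\|\beta_{R_i}\|\le\|\beta_{M^c}\|_1/\sqrt k\lesssim1.$$

Take $B=M\cup R_0$. For fixed $R_0$, $R_i$, and a fixed unit vector $y$, (A.1) shows that the bounds

$$\|G_B^\dagger\|\le Cn/\nu,\qquad\|G_B^\dagger z^B\|+\|G_B^\dagger G_{R_i}y\|\le C\sqrt{n/\nu}$$

fail with probability at most $e^{-\nu}$. The choices of the two blocks, and of $y$ in a $1/2$-net, number at most $(p+1)^{2k}5^k=e^{o(\nu)}$. So the bounds hold uniformly, and (B.3) gives the claim.

If $\nu\ge\mu$, then $|L(\beta)|\le m\|\beta\|^2\lesssim n^{1-\kappa}$, and Lemma A.2 with $\kappa/2$ finishes the proof. Assume from now on that $\nu<\mu$.

*Step 3: Small coefficients of a near fit.* Let $\Lambda(x)=n-|L(x)|$ and $K=\lceil4C_1/c_1\rceil$. We show that a near fit has $|L(\beta)\setminus M|\le\mu$ and

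$$\Lambda(\beta)\ge mn^{2\kappa},\qquad|I(\beta)|\le K\Lambda(\beta).\tag{B.4}$$

Write $g=g(\beta)$, and let $H^\circ$ be $H$ with its diagonal set to 0. We have

$$\beta_M=G_M^\dagger(z-G_{M^c}\beta_{M^c})-Hg_M.$$

By (B.1) and (B.2), both $G_M^\dagger G_{M^c}\beta_{M^c}$ and $H^\circ g_M$ are convex combinations of scaled columns of maximum norm $\lesssim1$. Following Maurey's method, sample $\mu$ terms from each combination. Hoeffding's inequality yields vectors $\tilde\beta$ and $\tilde g$, each with at most $\mu$ nonzero entries, such that

$$\|G_M^\dagger G_{M^c}(\beta_{M^c}-\tilde\beta)\|_\infty+\|H^\circ(g_M-\tilde g)\|_\infty\lesssim\mu^{-1/2}\le\lambda n^{-\kappa/2}.$$

Next, $\|\beta_{M^c}\|_1+\sum_{i\in M}H_{ii}|g_i|\lesssim\sqrt\nu\le\lambda\mu n^{-\kappa/2}$. Thus $|L(\beta)\setminus M|\le\mu$, and at most $\mu$ indices have $H_{ii}|g_i|>\lambda/4$. Remove these indices, $S$, and the support of $\tilde g$ from $M$. The remaining set $F$ has $|M\setminus F|\le3\mu$ and $|F|\ge n-4\mu$.

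Let $\tilde v=G_M^\dagger(z-G_{M^c}\tilde\beta)-H\tilde g$ and $v=\tilde v_F$. Then $\|v-\beta_F\|_\infty\le\lambda/2$. Moreover,

$$G_F'(z-G_{M^c}\tilde\beta-G_M\tilde v)=\tilde g_F=0.$$

So Lemma A.1(iv) applies to $v$, with $d=4\mu$ and $E=(M\setminus F)\cup\mathrm{supp}\,\tilde\beta$. By Step 2,

$$h(v)\gtrsim\min\{n,n\lambda\sqrt\nu\}\ge mn^{4\kappa}.$$

This is where the condition on $\nu$ is used. It follows that $\mu\ell=o(h(v))$. Hence $\Lambda(\beta)\ge c_1h(v)/2$ and $|I(\beta)|\le2C_1h(v)$, which proves (B.4).

*Step 4: Growth of $\Lambda$.* Let $\beta$ be any vector satisfying (B.4) and $|L(\beta)\setminus M|\le2\mu$. Let $A=\mathrm{supp}\,\beta^+$ and $k=n-|A|$. By (A.4), $k\ge\Lambda(\beta)/2$ and $|A\setminus M|\le3\mu\le k/\ell^2$. Lemma A.1(ii) gives

$$\|\beta^+\|\le C+C(n/k)^2\|r^+\|.\tag{B.5}$$

If $k\ge n/\ell^3$, then $|L(\beta^+)|\lesssim m$, and Lemma A.2 applies.

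Otherwise let $F=\{j\in(A\cap M)\setminus S:g_j^+=0\}$. By (A.5),

$$|A\setminus F|\le|I(\beta)|+|R^+|+q+3\mu\le(2K+1)k.$$

Parts (iii) and (iv) of Lemma A.1 therefore apply with $d=(2K+2)k$ and $E=A\setminus F$. Because $G_F'r^+=0$, (A.3) gives $\|r^+\|\le\|P_F^\perp z\|\le C\sqrt{k\ell/n}$. By (B.5), $\|\beta^+\|\le C\sqrt\ell\,(n/k)^{3/2}$. The vector $v=\beta_F^+=G_F^\dagger(z-G_E\beta_E^+)$ thus satisfies

$$h(v)\ge\min\{n,\ ck\sqrt{k/(m\ell)}\}\ge\min\{n,\ kn^\kappa/\ell\}.$$

So $d\ell=o(h(v))$, and again $\Lambda(\beta^+)\ge c_1h(v)/2$ and $|I(\beta^+)|\le2C_1h(v)$. Hence $\beta^+$ satisfies (B.4), and

$$\Lambda(\beta^+)\ge\min\{c_1n/2,\ n^{\kappa/2}\Lambda(\beta)\}.$$

The case $k\ge n/\ell^3$ is therefore reached within $\lceil2/\kappa\rceil+1$ iterations. Each iteration adds only $O(m)=o(\mu)$ indices to $L\setminus M$, so the condition $|L\setminus M|\le2\mu$ persists until then. ∎

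## APPENDIX C: PROOF OF THEOREM 2(b)

Let $b$ be the least squares fit on $M$. We prove the result for every $\beta^{(0)}$ with $\|\beta^{(0)}-b\|_1\le n^{-3}$ and every choice of minimizers. Write $\tau=\tau_M$ and $\tilde b=G_M^\dagger z^M=b_M-\beta_M^*$. Define

$$N=n\lambda\sqrt\nu,\qquad\kappa=\min\{\delta,1-2\gamma\}/20,$$
$$d=\lceil Nn^{2\kappa}\rceil,\qquad\mu=Nn^{-\kappa},\qquad\rho=n^\kappa\ell\lambda d/\sqrt n.$$

The hypothesis gives $\sqrt n\le N\le mn^{-\delta/2}$ and $\nu\le N(m/n)^2$. It follows that

$$\rho=o\bigl(\sqrt{N/(n\ell)}\bigr),\qquad2n^\kappa m\rho^2\le\mu.\tag{C.1}$$

Let $Z=\{j\in M\setminus S:|b_j|\le\lambda/2\}$. By (A.1), whp

$$N/\ell\le|Z|\le N\ell,\qquad\|\tilde b\|\ge\ell^{-1}\sqrt{n/\nu},\qquad\|r(b)\|\le\ell\sqrt{\nu/n}.$$

*Step 1: Removing $Z$ does not shrink the fit.* We claim that whp, for every $R$ with $|R|\le\mu$ and every $x$ supported on $(M\setminus Z)\cup R$,

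$$\|r(x)\|\le2\rho\quad\Longrightarrow\quad\|x_M-\beta_M^*\|\ge\|\tilde b\|/2.\tag{C.2}$$

The matrix $X_M'X_M$ is Wishart with $n$ degrees of freedom. Given this matrix, $\tilde b\sim N(0,\tau^2(X_M'X_M)^{-1})$. Multiplying the two densities shows that, given $\tilde b$,

$$G_M'G_M\overset d=\Gamma W'W\Gamma,\qquad\Gamma=(I+\tilde b\tilde b'/\tau^2)^{-1/2},$$

where $W$ is $(n+1)\times|M|$ with iid $N(0,1/n)$ entries.

Condition on $\tilde b$ and fix $R$. Let $Z'=Z\setminus R$, $R'=R\setminus M$, and

$$U=\{y\in R^M:y_{Z'}=0,\ y\perp\tilde b\}.$$

Let $P$ project onto $(G_MU)^\perp$, whose dimension is $f=\nu+|Z'|\ge N/(2\ell)$. Since $\Gamma$ fixes $U$ pointwise, for each fixed $v\in R^M$ we have

$$\|PG_Mv\|\overset d=\mathrm{dist}(\Gamma v,U)\,\chi_{f+1}/\sqrt n.$$

The distance is at least $\sigma/2$ for $v=\tilde b$. For the restriction of $\tilde b$ to $Z'$, it is at most $\lambda\sqrt{N\ell}=o(1)$. Recall that $z^M=G_M\tilde b+r(b)$. On the event above, and outside a further event of conditional probability $e^{-cf}$, we obtain

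$$\|Pz^M\|\ge c\sqrt{f/n},\qquad\|P\{r(b)+G_{Z'}\tilde b_{Z'}\}\|=o(\sqrt{f/n}).\tag{C.3}$$

The matrix $\tilde G=G_{R'}-z^M\beta_{R'}^{*\prime}/\tau^2$ is independent of $(z^M,G_M)$. Its rows are iid Gaussian, with covariance eigenvalues in $[\sigma^2/(\tau^2n),1/n]$. Because $|R'|=o(f)$, outside probability $e^{-cf}$ all singular values of $P\tilde G$ are of order $\sqrt{f/n}$, both before and after projecting out $Pz^M$. For a scalar $t$ and a vector $y$, write

$$V=P(tz^M-G_{R'}y)=(t-\beta_{R'}^{*\prime}y/\tau^2)Pz^M-P\tilde Gy.$$

The component orthogonal to $Pz^M$ gives $\|y\|\le C\sqrt{n/f}\|V\|$. Then (C.3) gives

$$|t|\le C\sqrt{n/f}\,\|V\|.\tag{C.4}$$

There are at most $(p+1)^\mu=e^{o(N/\ell)}$ sets $R$, so whp (C.3) and (C.4) hold for all of them.

Now write $x_M-\beta_M^*=\theta\tilde b_{M\setminus Z'}+y$ with $y\in U$. Then

$$Pr(x)=P\{(1-\theta)z^M-G_{R'}x_{R'}\}+\theta P\{r(b)+G_{Z'}\tilde b_{Z'}\}.$$

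By (C.1), (C.3), and (C.4), $|1-\theta|\le o(1)(1+|\theta|)$. So $\theta=1+o(1)$. Since $y\perp\tilde b_{M\setminus Z'}$, (C.2) follows.

*Step 2: A barrier.* Call $x$ *tame* if there is a set $R$ with $|R|\le\mu$ such that $x$ vanishes outside $M\cup R$ and $|x_j|\le\lambda$ on $Z\setminus R$. We claim that

$$x\text{ tame},\ \|r(x)\|\le\rho\quad\Longrightarrow\quad\#\{j\in M:|x_j|<2a\lambda\}<d.\tag{C.5}$$

By Lemma A.1(iii), there is a constant $C_2$ such that

$$\|P_F^\perp G_Dy\|\le\rho_0:=C_2\lambda d\sqrt{\ell/n}\tag{C.6}$$

whenever $F\subset M$, $|F|\ge n-2d$, $|D|\le2d$, and $\|y\|_\infty\le2a\lambda$. Note that $\|r(b)\|\le\rho_0$ and $(n^\kappa+2)\rho_0<\rho$.

Suppose that (C.5) fails. Choose a set $D$ of $d$ of the counted indices that contains $Z\setminus R$, and let $F=M\setminus D$. Form $\bar x$ from $x$ by setting $x_D$ to 0 and adding $G_F^\dagger G_Dx_D$ to $x_F$. By (C.6), $\|r(\bar x)\|\le2\rho$. Thus (C.2) gives

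$$\|\bar x\|\ge(2\ell)^{-1}\sqrt{n/\nu}-C.$$

But $\bar x$ has at most $n-d+\mu$ nonzero entries, at most $\mu$ of them outside $M$. Lemma A.1(ii), with $\lfloor d/2\rfloor$ in place of $d$, gives

$$\|\bar x\|\le C+C(n/d)^2\rho\le C+C\ell n^{-\kappa}\sqrt{n/\nu}.$$

Since $n/\nu$ grows polynomially, the two bounds contradict each other.

*Step 3: One iteration adds little to the residual.* Let $x$ be tame with $\|r(x)\|+\rho_0<\rho$. Let $F=\{j:|x_j|\ge2a\lambda\}$ and $D=\mathrm{supp}\,x\setminus F$. By (C.5), $|D|\le2d$.

For $\theta\in[0,1]$, let $x^\theta$ minimize $\|r(y)\|$ subject to $y_j=\theta x_j$ off $F$ and $y_jx_j\ge0$ on $F$. Let $\varphi(\theta)=\|r(x^\theta)\|$. This is the distance from $z-\theta G_Dx_D$ to a fixed closed cone, so $\varphi$ is continuous. Also $\varphi(1)\le\|r(x)\|$, and each $x^\theta$ is tame.

Suppose that $\varphi(\theta)\le\rho$. By (C.5), the set $F^\theta=\{j\in M:|x_j^\theta|\ge2a\lambda\}\subset F$ has at least $n-2d$ elements. Optimality gives

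$$G_{F^\theta}'r(x^\theta)=0,\qquad\langle r(x^\theta),G_F(x_F-x_F^\theta)\rangle\le0.$$

Take the inner product of $r(x^\theta)$ with the identity

$$r(x^\theta)=r(x)+G_F(x_F-x_F^\theta)+(1-\theta)G_Dx_D.$$

With (C.6), this yields $\varphi(\theta)\le\|r(x)\|+\rho_0$. So $\varphi$ takes no value in $(\|r(x)\|+\rho_0,\rho]$. By continuity,

$$\|r(x^0)\|\le\|r(x)\|+\rho_0.$$

*Step 4: Induction.* Apply Step 3 with $x=b$ when $t=0$, and with $x=\beta^{(t)}$ when $t\ge1$. The vector $x^0$ has zero penalty in $Q(\cdot\mid\beta^{(t)})$. Hence, inductively,

$$\|r(\beta^{(t+1)})\|\le\|r(x^0)\|\le(t+2)\rho_0.$$

Initially $L(\beta^{(0)})\subset M\setminus Z$. By (A.4), each iteration brings at most $2m\rho^2$ new indices of $Z\cup M^c$ into the support. By (C.1), the iterates remain tame for $t\le n^\kappa$, which closes the induction.

By (C.5), $b$ and each of these iterates have at least $|M|-d-q\ge n-n^{1-\kappa}$ irrelevant coordinates of absolute value at least $2a\lambda$. ∎

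## APPENDIX D: PROOFS FOR SECTION 4

*Proof of Proposition 1.* All minimizers $x$ for a given $s$ have the same residual, and thus the same $g=g(x)$. They are characterized by $-w_j'\le s_jg_j\le w_j$, with equality on the right if $s_jx_j>0$ and on the left if $s_jx_j<0$.

Let $\mathrm{sgn}(t)=1$ for $t\ge0$ and $-1$ otherwise, and set $B(s)=\{j:s_j=\mathrm{sgn}(g_j)\}$. On $B(s)$ we have $|g_j|\le w_j$, with $g_j=w_j\,\mathrm{sign}(x_j)$ if $x_j\ne0$. Off $B(s)$ the same holds with $w_j'$. These are the optimality conditions for the stated weighted LASSO.

That problem also has a unique $g$, so $B(s)$ determines $g$ and hence $s$. The map is therefore injective, and so bijective. ∎

*Lemma D.1.* Let $\beta$ minimize $\|r(x)\|^2/2+\sum_jw_j|x_j|$, where the weights $w_j>0$ are nonrandom. There is a random set $M$ with $|M|\le n$, independent of the data, such that (B.1) holds with $O_p(1)$ in place of $\ell$, uniformly in the weights. Moreover, $\nu\ge(n-\#\{j:w_j<\lambda\})/2$.

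*Proof.* Let $\omega>0$ be the unique solution of

$$\sum_j(1-w_j/\omega)_++n^2\omega^2=n.$$

Put

$$t_j=w_j/\omega,\qquad h=\sum_j\{\min(t_j,1-t_j)\}_+,\qquad\bar\nu=1+n^2\omega^2+h.$$

The numbers $\pi_j=(1-2t_j)_+$ sum to $n+1-\bar\nu$. By systematic sampling, draw $M$ with $\Pr(j\in M)=\pi_j$ and with size equal to this sum rounded up or down. Then $|M|\le n$ and $\bar\nu/2\le\nu\le2\bar\nu$. Because $\omega\le n^{-1/2}<\lambda$, we have $\bar\nu\ge n^2\omega^2\ge n-\#\{j:w_j<\lambda\}$. This proves the last assertion.

We next show that the minimum value $V$ of the criterion is $O_p(\omega\sqrt{\bar\nu})$. We use a competitor on a set $U$ chosen as follows.

If $n^2\omega^2\ge\bar\nu/4$, let $U=M$. Otherwise let $h_2=\sum_{1/2\le t_j<1}(1-t_j)$. Let $U$ consist of all $j$ with $t_j<1/2$, together with $\lceil2h_2\rceil$ of those with $1/2\le t_j<1$. In this second case $|U|\ge n-n^2\omega^2+h$, so $|U|-n+1>\bar\nu/2$ and $|U|\ge n$. In both cases $t_j\le1$ on $U$ and $\sum_Ut_j\le2\bar\nu$.

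The competitor is $x_U=\beta_U^*+G_U^\dagger z^U$, with zeros elsewhere. In the first case its squared residual is $O_p(\bar\nu/n)=O_p(\omega\sqrt{\bar\nu})$. In the second case its residual is 0.

The vector $G_U^\dagger z^U$ is spherically distributed. Its squared norm is distributed as $\tau_U^2\chi^2_{|M|}/\chi^2_\nu$ in the first case and $\tau_U^2\chi_n^2/\chi^2_{|U|-n+1}$ in the second. Its root mean square entry is therefore $O_p(\bar\nu^{-1/2})$. Hence

$$\sum_jw_j|x_j|\le\omega\sqrt{2\bar\nu}\,\|\beta^*\|+O_p(\omega\sqrt{\bar\nu}),$$

which proves the bound on $V$.

Since $\omega\le\sqrt{\bar\nu}/n$, we get $\|r(\beta)\|^2\le2V=O_p(\bar\nu/n)$ and

$$\|g_M(\beta)\|_1\le\sum_{j\in M}w_j\le\omega h\le\bar\nu^{3/2}/n.$$

Finally, $\Pr(j\notin M)\le2w_j/\omega$. Given the data, the expectation of $\|\beta_{M^c}\|_1$ is thus at most $2V/\omega=O_p(\sqrt{\bar\nu})$. ∎

*Proof of Theorem 3.* We first check that $\beta^{(1)}$ is almost surely unique. Condition on $\beta^{(0)}$. Almost surely any $n$ columns of $G$ are independent, and no nonzero $v$ satisfies $G_j'v\in\{\pm\lambda-u_j,\pm1\}$ for $n+1$ indices $j$.

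All minimizers of $Q$ share one residual. If it is nonzero, (A.2) confines them to a common set of at most $n$ indices. If it is 0, the minimizers of least $\ell_1$ norm solve a linear program, and an optimal dual vector confines them in the same way. Uniqueness follows in both cases.

Let $\beta^\eta$ minimize $Q(\cdot\mid\beta^{(0)})+\eta\|\cdot\|_1$. Then $\|\beta^\eta\|_1\le\|\beta^{(1)}\|_1$, and every limit point as $\eta\downarrow0$ minimizes $Q$. So $\beta^\eta\to\beta^{(1)}$ almost surely.

Suppose now that the signs are symmetric, and condition only on the absolute values of $\beta^{(0)}$. Choose $\eta=\eta_n$ so small that $\|\beta^\eta-\beta^{(1)}\|_1\le n^{-3}$ whp. Apply Proposition 1 with

$$w_j=\lambda-|u_j|+\eta,\qquad w_j'=\lambda+|u_j|+\eta,$$

assigning independent symmetric signs to the zero coordinates. It shows that $\beta^\eta$ is a weighted LASSO estimate whose weights are independent of the data. By Lemma D.1, $\beta^{(1)}$ is whp a near fit on a set $M$ independent of the data. Here the perturbation changes each quantity in (B.1) by only $O(n^{-2})$.

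In case (a), $\nu\ge1=n^{6\gamma-2+\delta}$ with $\delta=2-6\gamma$. In case (b), only indices in $L(\beta^{(0)})\cap B(s)$ can have weight below $\lambda$. Because $B(s)$ is uniform and $\theta>1/2$, whp there are at most $n-n^\theta/3$ of them. So $\nu\ge n^\theta/6$. In both cases Lemma B.1 gives success.

It remains to treat bounded $q$ and a fixed sign pattern. Reversing an irrelevant column of $X$ leaves the law of the data unchanged. The probability that some admissible sequence of iterates fails therefore depends only on the signs in $S$. It is at most $2^q$ times the corresponding probability under symmetric signs, and so it tends to 0. ∎

*Proof of Theorem 4.* Let $k=\lceil2n+n^{2/3}\rceil$, and label $k$ irrelevant variables $1,\dots,k$. For $0<\zeta<\lambda$, set

$$\beta_j^{(0)}=a\lambda-(a-1)\zeta^{k+1-j}\quad(j\le k),\qquad\beta_j^{(0)}=0\quad(j>k).$$

As in the preceding proof, we may give the coordinates symmetric random signs without changing the probability of a stall. Proposition 1 applies with $w_j=\zeta^{k+1-j}$ for $j\le k$, and all other weights are at least $\lambda$.

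Whp $B(s)$ contains at least $n$ of the indices $1,\dots,k$. Let $M$ consist of the first $n$ of them, let $w\le\zeta$ be the largest weight on $M$, and let $b$ be the interpolant on $M$. The set $M$ is independent of the data, and its law does not depend on $\zeta$. Every weight outside $M$ is at least $\lambda w/\zeta$. Comparing $\beta^{(1)}$ with $b$ in the weighted LASSO criterion gives

$$\|\beta^{(1)}_{M^c}\|_1\le\zeta\|b\|_1/\lambda,\qquad\|r(\beta^{(1)})\|^2\le2\zeta\|b\|_1.$$

Since $G_M$ is invertible, we can choose $\zeta=\zeta_n$ so small that $\|\beta^{(1)}-b\|_1\le n^{-3}$ whp. Appendix C, with $\nu=1$ and $\delta=6\gamma-2>0$, then shows that the algorithm stalls. ∎
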